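# The Critical Infill Rate for the Blockwise Bootstrap of Cube-Root Estimators from Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

A stationary random field on $\mathbb R^d$ is observed on a grid of mesh $h_n\to0$, in a region whose diameter is of order $\lambda_n\to\infty$. We study M-estimators with bounded discontinuous criteria, and Grenander's estimator of a monotone density. With independent data, the bootstrap fails for these estimators. We assume $\alpha$-mixing at a sufficiently high polynomial rate, local regularity of the joint distributions at up to four sites, and nondegenerate limits. We prove that the blockwise bootstrap, with block side tending to infinity more slowly than $\lambda_n$, is consistent in probability if and only if $\lambda_nh_n^2\to0$, whatever the dimension. We also construct a subsampling method that is consistent at every infill rate. Finally, on an interior interval where the density has a continuous negative derivative, the Grenander process converges at the parametric rate to the derivative of the limiting empirical process if and only if $\lambda_nh_n^2(\log\lambda_n)^{2/d}\to0$. In that case the bootstrap gives asymptotically exact confidence bands.

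*Keywords and phrases:* Chernoff distribution, Grenander estimator, increasing domain asymptotics, infill asymptotics, maximum score, subsampling.

## 1 Introduction

Let $\{Z(s):s\in\mathbb R^d\}$ be a stationary random field (r.f.) with marginal distribution $G$. Suppose that it is recorded at the $N_n$ points of a grid of mesh $h_n\to0$ that lie in a region $\lambda_nR_0$, where $\lambda_n\to\infty$. Let $F_n$ be the empirical distribution of the records. Zhu and Lahiri (2002) prove that $\lambda_n^{d/2}(F_n-G)$ and its blockwise bootstrap version have the same Gaussian limit $\mathcal W$. They deduce that the bootstrap is valid for Fréchet differentiable functionals.

The mesh enters neither their normalization nor their limit. Their theory therefore does not say how finely a field should be sampled. Nor does it say whether the bootstrap can be used for functionals that are not differentiable. In this article, we show that the two questions have a common answer for estimators of the form
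$$\hat\theta_n\approx\arg\max_\theta\int f_\theta\,dF_n,\tag{1.1}$$
where $f_\theta$ is discontinuous in $\theta$. Chernoff's modal interval and Manski's maximum score estimator are of this form, and Grenander's estimator reduces to it.

For independent data, such estimators converge at the cube-root rate to non-Gaussian limits (Kim and Pollard, 1990). Seo and Otsu (2018) extend this to geometrically $\beta$-mixing time series, and Anevski and Hössjer (2006) treat monotone estimators under short- and long-range dependence. The ordinary bootstrap is inconsistent (Abrevaya and Huang, 2005; Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010). Remedies include subsampling at the known cube-root rate (Delgado, Rodríguez-Poo and Wolf, 2001) and reshaping the criterion with an estimated Hessian (Cattaneo, Jansson and Nagasawa, 2020). In another direction, Castellana and Leadbetter (1986) show that kernel density estimators can reach the parametric rate under continuous observation. Blanke and Pumo (2003) study how much sampling preserves this.

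Write $V_n=N_nh_n^d$, which is asymptotic to the volume of the region. Under the mixing, local regularity and nondegeneracy conditions stated below, we obtain four results.

1. At every infill rate, $\hat\theta_n-\theta_0$ is approximated in law by
$$V_n^{-1/2}T_G+N_n^{-1/3}T_C,\tag{1.2}$$
where $T_G$ is Gaussian and $T_C$ is an independent vector of Chernoff type.
2. The unmodified blockwise bootstrap is consistent if and only if $\lambda_nh_n^2\to0$.
3. Subsampling is consistent at every infill rate if the region is shrunk by a factor $k^2$ while the grid is coarsened by a factor $k$, for suitable $k\to\infty$. No Hessian or convergence rate has to be estimated.
4. The Grenander process converges at the rate $V_n^{1/2}$ to a multiple of the derivative of $\mathcal W$ if and only if $\lambda_nh_n^2(\log\lambda_n)^{2/d}\to0$. The bootstrap then gives confidence bands of parametric width. For independent data, the uniform error has order $(\log N/N)^{1/3}$ (Durot, Kulikov and Lopuhaä, 2012).

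The closest earlier work is Chiang and Rafi (2026). For two-way exchangeable arrays they obtain a convolution of the form (1.2), with the balance set by the size of the cluster-level variance. They observe that the ordinary bootstrap works in the Gaussian regime and distorts the cube-root term. Their modified bootstrap uses a Hessian estimate, and is exact in the Gaussian regime and conservative outside it. Their proofs use a Hoeffding decomposition in independent latent variables, which a mixing field does not provide. To our knowledge, the two infill thresholds, the subsampling scheme and the functional limit theorem are new.

Section 2 contains the assumptions. Section 3 states the theorems and applies them to models built from Matérn fields. The proofs are in Section 4.

## 2 Framework and Assumptions

### 2.1 Random Field

The r.f. takes values in a Euclidean space, and its paths need not be continuous. A *cell* is a cube $i+[0,1)^d$ with $i\in\mathbb Z^d$. Let $\alpha(r;b)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events determined by the field on two sets at distance at least $r$, each a union of at most $b$ cells. As in Lahiri and Zhu (2006), the sets may have any number of pieces. Throughout, $K$ is a finite constant.

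- (A.1) The r.f. is strictly stationary, and $\alpha(r;b)\le Kr^{-\tau}b^a$ for $r,b\ge1$, where $\tau>0$ and $a\ge0$.

### 2.2 Asymptotic Framework

Let $R_0\subset(-1/2,1/2]^d$ be an open set that contains the origin and has a Lebesgue null boundary. For a fixed $s_0\in[0,1)^d$, put
$$R_n=\lambda_nR_0,\qquad\mathcal S_n=R_n\cap h_n(\mathbb Z^d+s_0),\qquad N_n=|\mathcal S_n|,\qquad V_n=N_nh_n^d .$$

- (A.2) $\lambda_n\to\infty$ and $h_n\to0$.

Then $V_n\sim|R_0|\lambda_n^d$. We shall use
$$\delta_n=V_n^{-1/2}+N_n^{-1/3},\qquad\pi_n=V_n^{-1/2}/\delta_n,\qquad e_n^2=V_n^{3/2}/N_n\asymp(\lambda_nh_n^2)^{d/2}.\tag{2.1}$$
Since $\pi_n=(1+e_n^{2/3})^{-1}$, we have $\pi_n\to1$ if and only if $\lambda_nh_n^2\to0$.

### 2.3 Blockwise Bootstrap

We use the scheme of Zhu and Lahiri (2002), with block side $l_n$.

- (A.3) $l_n$ is an integer multiple of $h_n$, $l_n\to\infty$ and $l_n/\lambda_n\to0$.

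Let $\mathcal K_n$ index the cubes $l_n(i+[0,1)^d)$ that meet $R_n$, and let $\mathcal B_i$ be the set of sites in cube $i$. Let $\mathcal T_n=\{t\in h_n\mathbb Z^d:t+[0,l_n)^d\subset R_n\}$. Draw $t_i$, $i\in\mathcal K_n$, uniformly from $\mathcal T_n$, independently of each other and of the field. Put $\mathcal B_i^*=\mathcal B_i-l_ni+t_i$. Then $F_n^*$ is the empirical distribution of the $N_n$ observations in the sets $\mathcal B_i^*$, counted with multiplicity. A subscript $*$ denotes conditioning on the field.

### 2.4 Criterion Functions

Let $\Theta\subset\mathbb R^p$ be compact, and let $f_\theta$, $\theta\in\Theta$, be Borel functions with $|f_\theta|\le K$. Write $Ff=\int f\,dF$. The estimator $\hat\theta_n$ is any measurable function of the data with $F_nf_{\hat\theta_n}\ge\sup_\theta F_nf_\theta-N_n^{-1}$. We define $\theta_n^*$ and $\tilde\theta_n$ in the same way from $F_n^*$ and $E_*F_n^*$.

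- (A.4) $Gf_\theta$ has a unique maximizer $\theta_0$, which is interior to $\Theta$. For a positive definite $J$, we have $G(f_{\theta_0+u}-f_{\theta_0})=-u'Ju/2+o(|u|^2)$.
- (A.5) There are Borel functions $D_{\theta,\delta}\le2K$ with $GD_{\theta,\delta}\le K\delta$, such that $|f_\vartheta-f_\theta|\le D_{\theta,\delta}$ whenever $|\vartheta-\theta|\le\delta$. Also,
$$\lim_{\delta\downarrow0}\delta^{-1}G(f_{\theta_0+\delta u}-f_{\theta_0+\delta v})^2=L(u-v),\qquad\text{where }L(u)>0\text{ for }u\ne0 .$$

These are marginal conditions of the Kim–Pollard type. The next two concern joint distributions.

- (A.6) For $s\ne0$ and parameters in a closed ball $\Theta_0$ centered at $\theta_0$,
$$\operatorname{Cov}\big((f_{\theta_2}-f_{\theta_1})(Z(0)),(f_{\vartheta_2}-f_{\vartheta_1})(Z(s))\big)=\int_{\theta_1}^{\theta_2}\!\!\int_{\vartheta_1}^{\vartheta_2}(d\theta)'\,\Gamma(\theta,\vartheta;s)\,d\vartheta,$$
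where the integrals are along segments. The matrix $\Gamma$ is jointly continuous for $s\neq0$, and its norm is at most $\bar\Gamma(|s|)$. Here $\bar\Gamma$ is nonincreasing and $\int_{\mathbb R^d}\bar\Gamma(|s|)\,ds<\infty$. The matrix $\Sigma=\int\Gamma(\theta_0,\theta_0;s)\,ds$ is positive definite.
- (A.7) There is a $\kappa\ge0$ such that, for $\Delta\in(0,1]$ and any three points of one cell at mutual distances at least $\Delta$,
$$E\prod_{j=1}^3D_{\theta_0,\delta}(Z(s_j))\le K\delta^3\Delta^{-\kappa}.$$

Assumption (A.6) adapts the condition of Castellana and Leadbetter (1986). For indicator criteria, it excludes fields that are constant on patches, and differentiable Gaussian processes on the line. In (A.7), any finite $\kappa$ is allowed. We require $\tau\ge\tau_0$, where
$$\tau_0\equiv64(6d+\kappa)(3p+4+a).$$
No attempt has been made to optimize this exponent.

## 3 Main Results

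For laws $P_1,P_2$ on $\mathbb R^p$, let $\|P_1-P_2\|_{\mathcal C}$ be the supremum of $|P_1(A)-P_2(A)|$ over convex Borel sets $A$. This distance is unchanged by a common rescaling, so Theorems 3.1–3.3 need no normalization. We write $\mathcal L$ for the law of a random vector.

### 3.1 Distribution of the Estimator

Let $B$ be the continuous centered Gaussian process on $\mathbb R^p$ with $B(0)=0$ and $E(B(u)-B(v))^2=L(u-v)$. Define independent vectors
$$T_C=\arg\max_u\{B(u)-u'Ju/2\},\qquad T_G\sim N(0,J^{-1}\Sigma J^{-1}).$$

**Theorem 3.1** *Suppose that (A.1), (A.2) and (A.4)–(A.7) hold with $\tau\ge\tau_0$. Then*
$$\big\|\mathcal L(\hat\theta_n-\theta_0)-\mathcal L(V_n^{-1/2}T_G+N_n^{-1/3}T_C)\big\|_{\mathcal C}\to0 .$$

The second term is the error that $N_n$ independent observations would produce, although neighboring observations may be almost perfectly correlated. Infill reduces this term and leaves the first unchanged.

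### 3.2 Consistency of the Blockwise Bootstrap

**Theorem 3.2** *Suppose that the conditions of Theorem 3.1 and (A.3) hold. Then*
$$\big\|\mathcal L_*(\theta_n^*-\hat\theta_n)-\mathcal L(\hat\theta_n-\theta_0)\big\|_{\mathcal C}\to0\quad\text{in probability}\tag{3.1}$$
*if and only if $\lambda_nh_n^2\to0$. The same is true with $\theta_n^*-\tilde\theta_n$ in place of $\theta_n^*-\hat\theta_n$.*

Equivalently, the number of sites must grow faster than the $3/2$ power of the volume. The threshold does not depend on $d$, on $p$, on the criterion, or on the block side within the range (A.3).

### 3.3 Subsampling at an Arbitrary Infill Rate

The map $(\lambda,h)\mapsto(\lambda/k^2,kh)$ multiplies both terms of (1.2) by the same factor $k^d$. This suggests the following method. Choose integers $k_n$ with
$$k_n\to\infty,\qquad k_nh_n\to0,\qquad k_n^2/\lambda_n\to0.\tag{3.2}$$
For example, $k_n=\lfloor\min(h_n^{-1/2},\lambda_n^{1/4})\rfloor$ always qualifies. Put
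$$\mathcal S_n'=(\lambda_nk_n^{-2}R_0)\cap k_nh_n\mathbb Z^d,\qquad\mathcal U_n=\{t\in\mathcal S_n:t+\mathcal S_n'\subset\mathcal S_n\}.$$
Fix an estimator for the design $\mathcal S_n'$ as in Section 2.4, and let $\hat\theta_{n,t}$ be its value on $\{Z(t+s):s\in\mathcal S_n'\}$. Let $\hat{\mathcal L}_n$ be the empirical distribution of
$$k_n^{-d}(\hat\theta_{n,t}-\hat\theta_n),\qquad t\in\mathcal U_n .$$

**Theorem 3.3** *Under the conditions of Theorem 3.1 and (3.2), $\|\hat{\mathcal L}_n-\mathcal L(\hat\theta_n-\theta_0)\|_{\mathcal C}\to0$ in probability.*

The factor $k_n^{-d}$ is the square root of the ratio of volumes, exactly as for a sample mean. The only change from ordinary subsampling (Politis and Romano, 1994) is the coarser grid.

### 3.4 Weak Convergence of the Grenander Process

Now let $Z$ take values in $[0,1]$. Grenander's estimator $\hat g_n$ is the right derivative of the least concave majorant of $F_n$ on $[0,1]$, and $g_n^*$ is obtained likewise from $F_n^*$. Let $I_0\subset(0,1)$ be a compact interval, and let $I$ be a nondegenerate compact interval in its interior.

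- (A.8) $G$ has a bounded nonincreasing density $g$, with a continuous negative derivative on $I_0$.
- (A.9) For $s\ne0$, the pair $(Z(0),Z(s))$ has a density $g(x)g(y)+\Gamma(x,y;s)$ on $I_0^2$, with $\Gamma$ jointly continuous. For some $\gamma\in(0,1]$ and $\bar\Gamma$ as in (A.6), the supremum norm and the $\gamma$-Hölder constant of $\Gamma(\cdot,\cdot\,;s)$ are at most $\bar\Gamma(|s|)$. The function $\Lambda(x,y)=\int\Gamma(x,y;s)\,ds$ is positive on the diagonal. The values at any $j\le4$ points of one cell, at mutual distances at least $\Delta\in(0,1]$, have a density on $I_0^j$ bounded by $K\Delta^{-\kappa}$.

Let $\dot{\mathcal W}$ be the continuous centered Gaussian process with covariance $\Lambda$. Comparing covariances identifies it with the derivative of $|R_0|^{1/2}\mathcal W$. We give $D(I)$ the Skorohod topology.

**Theorem 3.4** *Suppose that (A.1)–(A.3), (A.8) and (A.9) hold with $\tau\ge\tau_0$, where $p=1$.*

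*(i) For $z_0\in I$, Theorems 3.1–3.3 hold for $\hat g_n(z_0)$ as an estimator of $g(z_0)$. Here $T_G\sim N(0,\Lambda(z_0,z_0))$, and $T_C$ is $|4g(z_0)g'(z_0)|^{1/3}$ times the maximizer of a standard two-sided Brownian motion minus $u^2$.*

*(ii) The process $V_n^{1/2}(\hat g_n-g)$ converges weakly to $\dot{\mathcal W}$ in $D(I)$ if and only if*
$$\lambda_nh_n^2(\log\lambda_n)^{2/d}\to0.\tag{3.3}$$

*(iii) Under (3.3), $E_*\Psi(V_n^{1/2}(g_n^*-\hat g_n))\to E\Psi(\dot{\mathcal W})$ in probability for each bounded continuous $\Psi$ on $D(I)$. If $\hat q_n$ is the conditional $(1-\epsilon)$-quantile of $\sup_I|g_n^*-\hat g_n|$, where $0<\epsilon<1$, then*
$$P\big(|\hat g_n(z)-g(z)|\le\hat q_n\text{ for all }z\in I\big)\to1-\epsilon .$$

### 3.5 Applications

Let $Y$ be a centered Gaussian field with unit variance and Matérn correlation $\varrho$ of smoothness $\nu>0$. Suppose that $d\ge2$, or that $d=1$ and $\nu<1$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Section 4.5 verifies the assumptions for the following models.

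**Example 3.1** *The Modal Interval.* Take $Z=Y$, $\Theta=[-1,1]$ and $f_\theta(z)=1\{|z-\theta|\le1\}$.

**Example 3.2** *Maximum Score.* Let $\varepsilon$ be an independent copy of $Y$. Let $X(s)\in\mathbb R^p$ be a bounded continuous function of the values at $s$ of finitely many further independent copies, with $EXX'$ nonsingular. We observe $Z=(U,X,Y)$, where $U=\operatorname{sgn}(\theta_0'X-Y+\varepsilon)$ and $\theta_0$ is interior to $\Theta$. The criterion is $f_\theta(Z)=U\,1\{Y\le\theta'X\}$.

**Example 3.3** *A Monotone Density.* Take $Z=G^{-1}(\Phi(Y))$, with $G$ as in (A.8).

In each example the bootstrap for the point estimator is consistent exactly when $\lambda_nh_n^2\to0$. For $d\ge2$, this holds at every Matérn smoothness.

## 4 Proofs

We usually omit the subscript $n$ and take $n$ large. The letters $C$ and $c$ denote positive constants independent of $n$. Suprema are handled with outer probability. Put $\eta=d/(48d+8\kappa)\le1/48$. At most $CV$ cells meet $R_n$, and each contains at most $Ch^{-d}$ sites.

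### 4.1 Proof of Theorem 3.1

#### Lemmas for Sums over the Grid

An *array* $\zeta$ consists of centered variables $\zeta(s)$, $s\in\mathcal S_n$, each a bounded Borel function of $Z(s)$. Write $\zeta(Q)$ for its sum over a cell $Q$ and $S(\zeta)$ for its total, and put
$$\|\zeta\|^2=\sum_{s,t}|\operatorname{Cov}(\zeta(s),\zeta(t))|.$$
A family of arrays is *light* if there are events $E_Q$ with $\sum_QP(E_Q)\le CV^{-1/4}$ such that every member satisfies $|\zeta(Q)|\le CV^{-\eta}$ outside $E_Q$. Let $\Omega$ be the event that no $E_Q$ occurs. Linear combinations with a bounded number of bounded coefficients preserve lightness.

**Lemma 4.1** *Let $\zeta$ belong to a light family.*

*(i) For $x\ge1$,*
$$P\big(\{|S(\zeta)|>C(\|\zeta\|\sqrt x+xV^{-\eta/2})\}\cap\Omega\big)\le C(e^{-x}+V^{-3p-3}).$$

*(ii) Suppose also that $|\zeta(Q)|\le C\log V$ for all $Q$, and that $\sum_t|\operatorname{Cov}(\zeta(s),\zeta(t))|\le CN^{-1}\log^2V$ for all $s$. Then, for all real $y$,*
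$$\big|Ee^{\mathrm iyS(\zeta)}-e^{-y^2\operatorname{Var}S(\zeta)/2}\big|\le C(1+|y|^3)V^{-c}.$$

**Proof:** Let $r=\lceil V^{\eta/(8d)}\rceil$. Since $\tau\ge\tau_0$, we have $\alpha\equiv\alpha(r;CV)\le CV^{-3p-4}$.

We use the coupling of Rio (2017, Lemma 5.2). If a bounded real variable $X$ has mixing coefficient at most $\alpha$ with a $\sigma$-field, then an enlarged space carries a copy $X'$ of $X$, independent of that $\sigma$-field, with $E|X-X'|\le4\|X\|_\infty\alpha$. Applied successively, it replaces bounded variables attached to $r$-separated boxes by independent copies.

(i) Tile space by lattice cubes of side $r$, and divide them into $2^d$ classes of $r$-separated cubes. It suffices to treat one class, with cube sums $X_j$. Let $M=Cr^dV^{-\eta}\le V^{-\eta/2}$ and $\bar X_j=X_j1\{|X_j|\le M\}$. On $\Omega$ we have $\bar X_j=X_j$ for all $j$. Also $\sum E\bar X_j^2\le\sum EX_j^2\le\|\zeta\|^2$, and by the Cauchy–Schwarz inequality
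$$\sum_j|E\bar X_j|\le\|\zeta\|\Big(\sum_jP(|X_j|>M)\Big)^{1/2}\le C\|\zeta\|.$$
The total coupling error for the $\bar X_j$ exceeds $M$ with probability at most $CV\alpha$. Bernstein's inequality for the independent copies gives (i).

(ii) Use cubes of side $r^2$ separated by corridors of width $r$. The corridors contain at most $CN/r$ sites, so their sum has variance at most $Cr^{-1}\log^2V$. Coupling the cube sums $X_j$ changes their total by at most $CV\alpha^{1/2}\log V$ in $L^2$. Thus $S(\zeta)$ is within $CV^{-c}$ in $L^2$ of a sum of independent copies of the $X_j$. Splitting according to whether some $E_Q$ occurs in the cube,
$$\sum_jE|X_j|^3\le Cr^{2d}V^{-\eta}\log^2V+C(r^{2d}\log V)^3V^{-1/4}\le CV^{-c}.$$
Replacing the independent summands by normal variables with the same variances changes the characteristic function by at most $C|y|^3\sum E|X_j|^3$. $\square$

**Lemma 4.2** *Let $U$ be a finite subset of a fixed bounded set in $\mathbb R^{p'}$, with $|U|\le CV^{3p+1}$. Let $\{\zeta_u:u\in U\}$ be light, with $\|\zeta_u-\zeta_v\|^2\le C(|u-v|^\gamma+\omega^2)$, where $0<\gamma\le1$ and $0\le\omega\le1$. For $\epsilon\in(0,1]$ and $x\ge1$, the bound*
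$$\max_{|u-v|\le\epsilon}|S(\zeta_u-\zeta_v)|\le C\big(\epsilon^{\gamma/4}\sqrt x+\omega\sqrt{x+\log V}+xV^{-\eta/4}\big)$$
*holds on $\Omega$, apart from an event of probability at most $C(e^{-x}+V^{-1})$.*

**Proof:** Let $j_1=O(\log V)$ be the least $j\ge0$ with $2^{-j\gamma}\le\max(\omega^2,V^{-1})$, and let $j_0=\min(j_1,\lfloor\log_2(1/\epsilon)\rfloor)$. Choose maximal $2^{-j}$-separated subsets $U_j$ of $U$. Link each point of $U$ to a nearest point of $U_{j_1}$, and each point of $U_{j+1}$ to a nearest point of $U_j$ for $j_0\le j<j_1$. Also link all pairs in $U_{j_0}$ at distance at most $5\cdot2^{-j_0}$. Points at distance at most $\epsilon$ are then joined by a path with at most three links of each level.

Level $j$ has at most $C\min(2^{jp'},|U|)$ links, each of squared norm at most $C2^{-j\gamma}$. Apply Lemma 4.1(i) to them with $x+p'j$ in place of $x$. The links from $U$ to $U_{j_1}$ have squared norm at most $C(\omega^2+V^{-1})$, and for them we use $x+(3p+1)\log V$. Summing the thresholds and the exceptional probabilities proves the lemma. $\square$

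#### Lemmas for Weighted Empirical Measures

We treat the sample and its resamples together by allowing weights. Finitely many sequences of deterministic functions $w^i\ge0$, vanishing off $\mathcal S_n$, are *admissible* if $\sum_sw^i(s)=N$, $\max w^i\le\log V$, and there are constants $q_{ij}$ such that, for every $R$,
$$\sup_{t\in h\mathbb Z^d,\,|t|\le R}\Big|N^{-1}\sum_sw^i(s)w^j(s+t)-q_{ij}\Big|\to0.\tag{4.1}$$
The constant weight $1$ is admissible with $q=1$. Let $F^i$ give mass $w^i(s)/N$ to each $Z(s)$. We omit $i$ when only one weight is involved.

For $t\in h\mathbb Z^d\setminus\{0\}$, the number $h^d\bar\Gamma(|t|)$ is at most the integral of $\bar\Gamma(c|s|)$ over the cube of side $h$ centered at $t$. Hence the sums $h^d\sum_{t\ne0}\bar\Gamma(|t|)$ are bounded, and their parts near zero and near infinity are uniformly small.

Put $\sigma(\delta)^2=\delta^2/V+\delta/N$. Let $\varphi_1,\varphi_2$ be differences $f_\theta-f_\vartheta$ with $\theta,\vartheta\in\Theta_0$ and $|\theta-\vartheta|\le\delta$. Then (A.5) and (A.6) give
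$$\sum_t|\operatorname{Cov}(\varphi_1(Z(s)),\varphi_2(Z(t)))|\le C(\delta+\delta^2h^{-d})=CN\sigma(\delta)^2.\tag{4.2}$$
Weights change the resulting bounds on $\|\cdot\|^2$ only by a constant, because $2w(s)w(t)\le w(s)^2+w(t)^2$ and $\sum w^2\le CN$. Note also that $\sigma(\delta)\le\delta\delta_n$ for $\delta\ge\delta_n$.

**Lemma 4.3** *Let $\delta$ lie between $\delta_n$ and the radius of $\Theta_0$. The arrays*
$$\zeta_\varphi(s)=\frac{w(s)\{\varphi(Z(s))-G\varphi\}}{N\sigma(\delta)},\qquad|\varphi|\le2D_{\theta_0,\delta},$$
*form a light family. For $\epsilon\in(0,1]$ and $x\ge1$, with probability at least $1-C(e^{-x}+V^{-1/4})$,*
$$|(F-G)(f_\theta-f_\vartheta)|\le Cx(\epsilon^{1/4}+V^{-\eta/4})\sigma(\delta)\tag{4.3}$$
*for all $\theta,\vartheta$ within $\delta$ of $\theta_0$ with $|\theta-\vartheta|\le\epsilon\delta$. The constants do not depend on $\delta$.*

**Proof:** Let
$$O_Q=h^d\sum_{s\in Q\cap\mathcal S_n}D_{\theta_0,\delta}(Z(s)),\qquad T=V^{-2\eta},\qquad E_Q=\{O_Q>TV\sigma(\delta)\}.$$
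We have $|\zeta_\varphi(Q)|\le C(O_Q+\delta)\log V/(V\sigma(\delta))$, which is at most $CV^{-\eta}$ outside $E_Q$.

Since $O_Q\le C$, the events $E_Q$ are empty unless
$$(V\sigma(\delta))^2=V\delta^2+Vh^d\delta\le CV^{4\eta}.$$
In that case $\delta\le CV^{2\eta-1/2}$ and $h^d\le CV^{4\eta-1/2}=o(T)$. Take $\Delta=cT^{1/d}\ge h$, with $c$ so small that a ball of radius $\Delta$ contributes at most $T/4$ to $O_Q$.

On $E_Q$ we have $O_Q>T$, because $V\sigma(\delta)\ge1$. Choosing three sites in turn, each outside the balls around the earlier ones, shows that on $E_Q$
$$h^{3d}\sum\prod_{j=1}^3D_{\theta_0,\delta}(Z(s_j))\ge cT^3,$$
where the sum is over $\Delta$-separated triples in $Q$. By (A.7) and Markov's inequality,
$$\sum_QP(E_Q)\le CV\delta^3T^{-3-\kappa/d}\le CV^{-1/2+(12+2\kappa/d)\eta}=CV^{-1/4}.\tag{4.4}$$
This proves lightness.

Let $U$ be a $V^{-3}$-net of the unit ball with at most $CV^{3p}$ points. By (4.2), Lemma 4.2 applies to $\varphi=f_{\theta_0+\delta u}-f_{\theta_0}$, $u\in U$, with $\gamma=1$ and $\omega=0$. This gives (4.3) on the net.

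Moving a parameter to a nearest net point $\theta$ changes the function by at most $\varphi_\theta=\min(D_{\theta,\delta V^{-3}},2D_{\theta_0,\delta})$. It therefore changes the centered average by at most $(F-G)\varphi_\theta+2G\varphi_\theta$. Here $G\varphi_\theta\le C\sigma(\delta)V^{-5/2}$ and $\|\zeta_{\varphi_\theta}\|^2\le G\varphi_\theta^2/\sigma(\delta)^2\le CV^{-3/2}$. Lemma 4.1(i), with $x+3p\log V$ in place of $x$, controls all these errors together. $\square$

**Lemma 4.4** *The maximizer $T_C$ exists and is unique almost surely. It has finite moments of all orders and an absolutely continuous law.*

**Proof:** By (A.5), $L$ is even and homogeneous of degree one, and $L(u)\le C|u|$. Thus $B$ has a continuous version and is self-similar with index $1/2$. Gaussian concentration gives $P(\sup_{|u|\le2R}B(u)\ge\epsilon R^2)\le Ce^{-cR^3}$ for each $\epsilon>0$. This yields existence and the moments. A continuous Gaussian process on $\mathbb R^p$ with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

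For absolute continuity we use truncated linear shifts, an idea from Chiang and Rafi (2026). The function $e^{-L}$ is the characteristic function of a symmetric 1-stable law. Hence $L(u)=\int|u'v|\,\mu(dv)$ for a finite measure $\mu$ on the unit sphere (Samorodnitsky and Taqqu, 1994, Section 2.4). The matrix $\int vv'\mu(dv)$ is nonsingular, since $L(u)>0$ for $u\neq0$.

Realize $B(u)$ as the integral of the signed indicator of $t\in[0,u'v]$ against white noise with control measure $dt\,\mu(dv)$. Shifting the noise by $(z'v)1\{|t|\le R\}$ adds $z'\int vv'\mu(dv)\,u$ to $B(u)$ on $|u|\le R$. By the Cameron–Martin theorem, the law of
$$T_R(y)=\arg\max_{|u|\le R}\{B(u)-u'Ju/2+y'Ju\}$$
is therefore continuous in $y$ in total variation.

Without the restriction $|u|\le R$, this maximizer has the law of $T_C+y$, because $B$ has stationary increments. If $A$ is Lebesgue null, then $P(T_C+y\in A)=0$ for almost every $y$. Letting $y\to0$ through such values gives $P(T_R(0)\in A)\le P(|T_C|\ge R)$. Hence $P(T_C\in A)\le2P(|T_C|\ge R)$ for every $R$. $\square$

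**Lemma 4.5** *Let the weights be admissible, and suppose that $\pi_n\to\pi$. For fixed $x_i\in\mathbb R^p$, let $\theta_n^i(x_i)$ maximize $F^if_\theta-\delta_nx_i'\theta$ up to $N^{-1}$. Then, jointly in $i$,*
$$\delta_n^{-1}(\theta_n^i(x_i)-\theta_0)\xrightarrow{\mathcal D}T^i(x_i)\equiv\arg\max_u\{X^i(u)-x_i'u\},$$
*where*
$$X^i(u)=-u'Ju/2+\pi u'\xi^i+(1-\pi)^{3/2}B^i(u).$$
*The families $(\xi^i)$ and $(B^i)$ are independent, centered and Gaussian, with covariances $q_{ij}\Sigma$ and $q_{ij}EB(u)B(v)$. Moreover,*
$$T^i(x)\overset{\mathcal D}=q_{ii}^{1/2}\pi T_G+q_{ii}^{1/3}(1-\pi)T_C-J^{-1}x.\tag{4.5}$$

**Proof:** For bounded $\varphi$, mixing and $\sum w^2\le CN$ give $\operatorname{Var}(F\varphi)\to0$. By (A.5), the class $\{f_\theta\}$ is covered by finitely many brackets of arbitrarily small $L^1(G)$ size. Hence $\sup_\theta|(F-G)f_\theta|\to0$ in probability, and the estimators are consistent.

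Suppose that an estimator lies at distance between $\delta/2$ and $\delta=2^j\delta_n$ from $\theta_0$, with $j$ large and $\delta$ small. By (A.4),
$$\sup_{|\theta-\theta_0|\le\delta}|(F-G)(f_\theta-f_{\theta_0})|\ge c\delta^2\ge c2^j\sigma(\delta).$$
By (4.3), this has probability at most $C(e^{-c2^j}+V^{-1/4})$. There are $O(\log V)$ such shells, so the estimation errors are $O_p(\delta_n)$.

Put $A^i(u)=\delta_n^{-2}(F^i-G)(f_{\theta_0+\delta_nu}-f_{\theta_0})$. By (4.3), these processes are asymptotically equicontinuous on compact sets. We compute $\operatorname{Cov}(A^i(u),A^j(v))$. By (A.5), pairs of equal sites contribute
$$(N\delta_n^3)^{-1}\{q_{ij}EB(u)B(v)+o(1)\}.$$
By (A.6), pairs of distinct sites contribute
$$(V\delta_n^2)^{-1}h^d\sum_{t\ne0}\Big[N^{-1}\sum_sw^i(s)w^j(s+t)\Big]u'\Gamma_n(t)v,$$
where $\Gamma_n(t)$ is an average of $\Gamma(\theta,\vartheta;t)$ over parameters within $O(\delta_n)$ of $\theta_0$. The bracket is bounded. Use (4.1) and uniform continuity on compact annuli, and the bound $\bar\Gamma$ outside them. This contribution then tends to $\pi^2q_{ij}u'\Sigma v$. Since $(N\delta_n^3)^{-1}=(1-\pi_n)^3$, the covariances converge to those of the $X^i$.

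A fixed linear combination of values $A^i(u)$ is the sum of a light array, by Lemma 4.3 with $\delta$ a constant multiple of $\delta_n$. The other conditions of Lemma 4.1(ii) follow from (4.2), $w^i\le\log V$ and $V\delta_n^2\ge1$. Thus the finite-dimensional distributions converge. By (A.4), the rescaled criteria converge jointly and locally uniformly to $X^i(u)-x_i'u$. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7), applied to their sum in separate variables, gives joint convergence of the maximizers.

To prove (4.5), condition on $\xi^i$ and substitute
$$u=J^{-1}(\pi\xi^i-x)+q_{ii}^{1/3}(1-\pi)y .$$
For $\pi<1$, stationarity of increments and self-similarity show that the maximizing $y$ has the law of $T_C$, whatever the value of $\xi^i$. For $\pi=1$ the claim is immediate. $\square$

#### Proof of Theorem 3.1

It suffices to consider subsequences on which $\pi_n\to\pi$. Apply Lemma 4.5 with $w=1$. After division by $\delta_n$, both laws in the theorem converge to that of $\pi T_G+(1-\pi)T_C$. This law is absolutely continuous, by Lemma 4.4 and (A.6). Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). $\square$

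### 4.2 Proof of Theorem 3.2

We condition on the selected blocks, so that a resample becomes a weighted sample of the field. Let $w^0=1$ on $\mathcal S_n$. Let $w^1(s)$ and $w^2(s)$ count the selections of site $s$ in two independent resamples, and let $w^3=Ew^1$.

**Lemma 4.6** *Every subsequence has a further subsequence along which these weights are almost surely admissible, with $q_{11}=q_{22}=2$ and all other $q_{ij}=1$.*

**Proof:** We verify the conditions in probability. Let $\beta=(l/h)^d$. Since $\partial R_0$ is null, $|\mathcal K_n|\beta\sim|\mathcal T_n|\sim N$, and the proportion of cubes not contained in $R_n$ tends to zero.

The number of selected cubes that meet a given cell is a sum of independent indicators with bounded mean. It exceeds $\log V$ with probability at most $(C/\log V)^{\log V}=o(V^{-1})$. Hence $\max w^1\le\log V$ with probability tending to one.

Next, $P(s\in\mathcal B_i^*)\le|\mathcal B_i|/|\mathcal T_n|$, so $w^3\le N/|\mathcal T_n|\to1$. Since $w^3$ has average one, $N^{-1}\sum(w^3-1)^2\to0$. In the identity
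$$\sum_sw^1(s)^2=N+\sum_{i\ne j}|\mathcal B_i^*\cap\mathcal B_j^*|,$$
the last sum therefore has mean $\sum_sw^3(s)^2+O(\beta)=N+o(N)$. Its terms are bounded by $\beta$, and have mean at most $\beta^2/|\mathcal T_n|$ given either block. Terms with no common index are independent. Its variance is thus at most
$$C\big(|\mathcal K_n|^2\beta^3/N+|\mathcal K_n|^3\beta^4/N^2\big)=O(N\beta)=o(N^2).$$
The same calculation gives $N^{-1}\sum w^1w^2\to1$. This proves (4.1) at $t=0$.

For $|t|\le R$, we have $|w^1(s+t)-w^1(s)|\le H(s)$. Here $H(s)$ counts the selected cubes whose boundary is within $R$ of $s$, together with those within $R$ of $s$ that carry an incomplete block. It is a sum of independent indicators whose mean tends to zero uniformly in $s$. Hence $N^{-1}\sum_sEH(s)^2\to0$. Shifts by $|t|\le R$ also change $w^0$, and hence $w^3$, by $o(1)$ in mean square. The Cauchy–Schwarz inequality completes the proof of (4.1). $\square$

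Take a subsequence with $\pi_n\to\pi$. The weights are independent of the field, so Lemmas 4.5 and 4.6 and bounded convergence give, jointly and unconditionally,
$$T_n^i\equiv\delta_n^{-1}(\theta_n^i(0)-\theta_0)\xrightarrow{\mathcal D}T^i\equiv T^i(0),\qquad0\le i\le3.$$
Since $T^3=T^0$ almost surely, the following argument covers both centerings.

Suppose that $\lambda_nh_n^2\to0$, so that $\pi=1$ and $T^i=J^{-1}\xi^i$. Then $T^1-T^0$ and $T^2-T^0$ are independent copies of $T_G$. We use the two-replicate argument of Hoeffding (1952). For bounded continuous $\Psi$, the variable $E_*\Psi(T_n^1-T_n^0)$ has mean tending to $E\Psi(T_G)$, and its second moment is
$$E\big[\Psi(T_n^1-T_n^0)\Psi(T_n^2-T_n^0)\big]\to(E\Psi(T_G))^2.\tag{4.6}$$
Thus the conditional law converges weakly, in probability, to that of $T_G$. Ranga Rao's theorem, applied along almost surely convergent subsequences, gives (3.1).

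Otherwise, choose the subsequence with $\pi<1$. We adapt the variance comparison of Kosorok (2008). If (3.1) held, then for all $x,y$,
$$P(T_n^0\le x,\;T_n^1-T_n^0\le y)-P(T_n^0\le x)P(T_n^0\le y)\to0 .$$
Then $T^1$ would be the sum of two independent copies of $T^0$. But (4.5) gives
$$\operatorname{tr}\operatorname{Var}T^1-2\operatorname{tr}\operatorname{Var}T^0=(2^{2/3}-2)(1-\pi)^2\operatorname{tr}\operatorname{Var}T_C,$$
which is finite and nonzero by Lemma 4.4. This is a contradiction. $\square$

### 4.3 Proof of Theorem 3.3

Again suppose that $\pi_n\to\pi$, and put $T=\pi T_G+(1-\pi)T_C$. By (3.2), the design $\mathcal S_n'$ satisfies (A.2). Its parameters obey $V'\sim k^{-2d}V$ and $N'\sim k^{-3d}N$, so $\delta_n'\sim k^d\delta_n$ and $\pi_n'\to\pi$. By stationarity and Lemma 4.5, the vectors
$$A_t=(\hat\theta_{n,t}-\theta_0)/(k^d\delta_n),\qquad t\in\mathcal U_n,$$
have a common law, which converges to that of $T$.

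Let $\Psi$ be bounded and Lipschitz, and let $\epsilon>0$. The subsamples have diameter $o(\lambda_n)$. If $|t-t'|\ge\epsilon\lambda_n$, then (A.1) bounds $|\operatorname{Cov}(\Psi(A_t),\Psi(A_{t'}))|$ by $C(\epsilon\lambda_n)^{-\tau}\lambda_n^{ad}$, which tends to zero. Since $|\mathcal U_n|\sim N$, the remaining pairs form a proportion $O(\epsilon^d)$ of all pairs. Therefore
$$|\mathcal U_n|^{-1}\sum_t\Psi(A_t)\to E\Psi(T)\quad\text{in probability}.$$
Replacing $\theta_0$ by $\hat\theta_n$ shifts every $A_t$ by the same vector, which is $O_p(k^{-d})$. Ranga Rao's theorem completes the proof. $\square$

### 4.4 Proof of Theorem 3.4

By Lemma 4.6, we may work with deterministic admissible weights having the constants $q_{ij}$ given there. Let $\hat g^i$ be the Grenander estimator of $F^i$.

#### Proof of (i)

The functions $f_\theta(z)=1\{z\le\theta\}-g(z_0)\theta$, $\theta\in[0,1]$, satisfy (A.4)–(A.7). Here $\theta_0=z_0$, $J=|g'(z_0)|$, $L(u)=g(z_0)|u|$ and $\Sigma=\Lambda(z_0,z_0)$.

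Suppose that $\pi_n\to\pi$. Let $H_n^i=\delta_n^{-1}(\hat g^i(z_0)-g(z_0))$, and let $H^i$ be the right slope at zero of the least concave majorant of $X^i$. The usual switching relation states that
$$\theta_n^i(x)<z_0\ \Rightarrow\ H_n^i\le x,\qquad\theta_n^i(x)>z_0\ \Rightarrow\ H_n^i\ge x.$$
The same relation connects the sign of $T^i(x)$ with $H^i$. By (4.5), $T^i(x)$ has no atoms. Lemma 4.5 therefore gives
$$\liminf P(H_n^i\le x_i\ \forall i)\ge P(H^i<x_i\ \forall i),\qquad\limsup P(H_n^i<x_i\ \forall i)\le P(H^i\le x_i\ \forall i).$$
Thus $(H_n^i)$ converges jointly to $(H^i)$.

The switching relation and (4.5) also show that $H^i$ has the law of $JT^i(0)$. When $\pi=1$, we have $H^i=\xi^i$. These facts are all that the concluding arguments of Sections 4.1–4.3 use. Brownian scaling gives the stated constant.

#### Proof of sufficiency in (ii), and of (iii)

By (2.1), condition (3.3) means that $e_n^2\log V\to0$. Put $b=V^{-1/2}$. Choose a compact interval $I_1$ in the interior of $I_0$ that contains $I$ in its interior. Define
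$$Y^i(z,u)=V(F^i-G)\big((z,z+ub]\big),\qquad z\in I_1,\quad0\le u\le1 .$$

We first record two facts that need only $e_n\le1$.

*The arrays defining $Y^i$ are light.* Cover a neighborhood of $I_1$ by $O(1/b)$ intervals of length $b$. Let $E_Q$ be the event that one of them contains more than $Th^{-d}$ of the observations from $Q$, where $T=V^{-2\eta}$. Since $h^d\le b=o(T)$, the argument for (4.4) applies with four sites in place of three. It gives
$$\sum_QP(E_Q)\le CVb^{-1}b^4T^{-4-\kappa/d}\le CV^{-1/4}.$$

*It suffices to consider $(z,u)$ on a grid of mesh $V^{-2}$.* Partition the same neighborhood into intervals $A$ of length $V^{-2}$. The array with sum $V(F^i-G)(A)$ is light and has squared norm $O(V^{-1})$. Lemma 4.1(i) with $x=3\log V$ gives $\max_AVF^i(A)\to0$ in probability. Rounding $(z,u)$ to the grid therefore changes $Y^i$ by $o_p(1)$, uniformly.

For $s\ne0$, the covariance of $1\{Z(0)\in(z,z+ub]\}$ and $1\{Z(s)\in(z',z'+u'b]\}$ equals
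$$b^2uu'\int_0^1\!\!\int_0^1\Gamma(z+tub,z'+t'u'b;s)\,dt\,dt'.$$
Pairs of equal sites contribute $O(V^2b/N)=O(e_n^2)$ to the covariances of the $Y^i$. Thus the array of $Y^i(z,u)-Y^i(z',u')$ has squared norm at most
$$C\{(|z-z'|+|u-u'|)^\gamma+e_n^2\}.$$
Lemma 4.2, with $\omega=e_n$ and a grid of $O(V^4)$ points, gives asymptotic equicontinuity. As in Lemma 4.5, the covariances converge to $q_{ij}uu'\Lambda(z,z')$, and Lemma 4.1(ii) gives joint asymptotic normality. Hence, in the uniform norm and jointly in $i$,
$$Y^i(z,u)\xrightarrow{\mathcal D}u\,\dot{\mathcal W}^i(z),\tag{4.7}$$
where the $\dot{\mathcal W}^i$ are continuous centered Gaussian processes with covariances $q_{ij}\Lambda$.

Omit $i$, and put $W_n(z)=Y(z,1)$. By (4.7), there are constants $\epsilon_n\to0$ with $\sup|Y(z,u)-uW_n(z)|=o_p(\epsilon_n)$. Split $(x,y]\subset I_1$ into intervals of length $b$ and one remainder. Uniformly over $y-x\ge\epsilon_nb$, we obtain
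$$V^{1/2}\frac{(F-G)((x,y])}{y-x}=\text{a convex combination of values of }W_n\text{ on }[x,y]+o_p(1).\tag{4.8}$$

For $z\in I$, take $x=z-\epsilon_nb$. Considering the next vertex of the majorant to the right of $z$ shows that
$$\hat g(z)\le\sup_{y>z}\frac{F(y)-F(x)}{y-x}.$$
Fix a small $\epsilon>0$. By (A.8) and the uniform convergence of $F$ to $G$, all slopes with $y\ge z+\epsilon$ are below $g(z)-c(\epsilon)$, with probability tending to one. For $y<z+\epsilon$, use (4.8) and the bound $G((x,y])/(y-x)\le g(z)+C\epsilon_nb$. Letting $\epsilon\downarrow0$ gives
$$V^{1/2}(\hat g(z)-g(z))\le W_n(z)+o_p(1),$$
uniformly on $I$. The reverse inequality follows in the same way, with $y=z+\epsilon_nb$ and an infimum over $x\le z$.

Thus the processes $V^{1/2}(\hat g^i-g)$ converge jointly to the $\dot{\mathcal W}^i$. The differences $\dot{\mathcal W}^1-\dot{\mathcal W}^0$ and $\dot{\mathcal W}^2-\dot{\mathcal W}^0$ are independent copies of $\dot{\mathcal W}$, so the argument at (4.6) proves the conditional convergence. The supremum norm of a nonzero continuous centered Gaussian process on $I$ has a continuous distribution function (Tsirelson, 1975). The coverage statement follows.

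#### Proof of necessity in (ii)

Suppose that $\hat W_n\equiv V^{1/2}(\hat g_n-g)$ converges weakly to $\dot{\mathcal W}$. Then $e_n\to0$. Otherwise part (i) would give a subsequence on which $\hat W_n(z_0)$ is not tight, or has a limit with variance greater than $\Lambda(z_0,z_0)$.

Assume, for a contradiction, that $e_n^2\log V\ge c$ along a subsequence. Put $m=\lfloor\min\{\exp(e_n^{-2}),V^{1/4}\}\rfloor$. Then $m\to\infty$ and $c\le e_n^2\log m\le1$. Let $z_0$ be the midpoint of $I$, and let $z_j=z_0+2jb$ for $1\le j\le m$. With unit weights, define
$$R_j(u)=Y(z_j,u)-uY(z_j,1),\qquad0\le u\le1 .$$

Each increment of $R_j$ has the form $V(F_n-G)\varphi$, where $\varphi$ is supported in $(z_j,z_j+b]$ and has Lebesgue integral zero. We may therefore subtract a constant from $\Gamma$ when computing covariances, which gains a factor $b^\gamma$. The array of $R_j(u)-R_j(v)$ thus has squared norm at most
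$$C(e_n^2|u-v|+b^\gamma|u-v|^2)\le Ce_n^2|u-v|.$$
The same calculation shows that $\operatorname{Var}R_j(1/2)\asymp e_n^2$, and that the correlation of $R_j(1/2)$ and $R_{j'}(1/2)$ is $O(V^{-\gamma/4})$ for $j\ne j'$. Division by $e_n$ preserves lightness, since $e_n^{-1}\le C\sqrt{\log V}$ and the cell sums are $O(V^{-2\eta})$ outside $E_Q$.

*The majorant forces the $R_j$ to be small.* Apply Lemma 4.2 to each $R_j/e_n$, with exponent one, $\omega=0$ and $x=2\log m$. For every fixed $\epsilon\in(0,1]$,
$$\max_{j\le m}\sup_{|u-v|\le\epsilon}|R_j(u)-R_j(v)|\le C\epsilon^{1/4}+o_p(1).\tag{4.9}$$
The oscillation of $\hat W_n$ over intervals of length $b$ is uniformly $o_p(1)$, because its limit is continuous. Between vertices of the majorant, $\hat g_n$ is constant while $g'\le-c$. Hence the longest subinterval of $I$ without a vertex has length $o_p(b)$.

At vertices, $F_n$ equals its majorant. So if $z_j+ub$ and $z_j+vb$ are vertices, then, uniformly,
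$$Y(z_j,u)-Y(z_j,v)=(u-v)\hat W_n(z_j)+o_p(1).$$
Choose vertices at positions $u_0,u_1,u_2\in[0,1]$ within $o_p(1)$ of $0,\frac12,1$. Up to $o_p(1)$, the value $R_j(u_1)$ is a convex combination of $R_j(u_0)$ and $R_j(u_2)$. Since $R_j(0)=R_j(1)=0$, (4.9) gives
$$\max_{j\le m}|R_j(1/2)|\to0\quad\text{in probability}.\tag{4.10}$$

*Some $R_j$ is large.* Let $A_j$ be $R_j(1/2)$ divided by its standard deviation. Lemma 4.1(ii), applied to $A_j$ and to $A_j-A_{j'}$, gives a constant $c_1>0$ such that
$$E\Big|m^{-1}\sum_je^{\mathrm iyA_j}-e^{-y^2/2}\Big|^2\le C(1+|y|^3)m^{-2c_1}.$$
Let $\psi\ge0$ be a nonzero smooth function supported in $[0,1]$. Fourier inversion and Minkowski's inequality give, uniformly in $x$,
$$\Big\|m^{-1}\sum_j\psi(A_j-x)-\int\psi(t-x)\phi(t)\,dt\Big\|_{L^2(P)}\le Cm^{-c_1}.$$
At $x=(c_1\log m)^{1/2}$ the integral is $m^{-c_1/2+o(1)}$. Therefore $\max_jA_j\ge x$ with probability tending to one. This gives $\max_jR_j(1/2)\ge ce_n\sqrt{\log m}\ge c$, which contradicts (4.10). $\square$

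### 4.5 Verification of the Examples

The spectral density of $Y$ is comparable to $(1+|\omega|)^{-2\nu-d}$. We need three consequences of the Matérn form.

*Mixing.* Let $\chi$ be smooth, equal to one near zero, and supported in the unit ball. Covariances between sets at distance at least $r$ are unchanged if $\varrho$ is replaced by $\varrho\,(1-\chi(\cdot/r))$. All derivatives of $\varrho$ decay exponentially away from zero. The Fourier transform of this product is therefore at most $C_\tau r^{-\tau}$ times the spectral density, for every $\tau$. The same bound holds for correlations between linear statistics of the two sets. For Gaussian variables, the largest such correlation bounds $\alpha$ (Kolmogorov and Rozanov, 1960). Thus (A.1) holds for every $\tau$ with $a=0$, also for finitely many independent copies.

*Joint densities.* Let $\psi$ be smooth, positive definite and supported in the open unit ball, with $\psi(0)=1$. For $\Delta\le1$, the spectral density dominates that of $c\Delta^{2\nu}\psi(\cdot/\Delta)$. The covariance matrix at $\Delta$-separated points therefore has least eigenvalue at least $c\Delta^{2\nu}$. Hence the joint densities at up to four such points are at most $C\Delta^{-4\nu}$.

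*Pair densities.* Let $\phi_\varrho$ be the standard bivariate normal density with correlation $\varrho\in(0,1)$. The function $\phi_\varrho-\phi\otimes\phi$ is bounded by $C\varrho(1-\varrho^2)^{-1/2}$, and its gradient by $C\varrho(1-\varrho^2)^{-1}$. Its $\gamma$-Hölder norm is thus at most $C\varrho(1-\varrho^2)^{-(1+\gamma)/2}$. Near zero, $1-\varrho(s)\ge c|s|^{2\min(\nu,1)}$. Since $\min(\nu,1)<d$, this gives an integrable nonincreasing $\bar\Gamma$ for small $\gamma$.

These facts give the regularity conditions in Examples 3.1 and 3.3, the latter after a $C^2$ change of variable on $I_0$. In Example 3.1, we have $J=2\phi(1)$, $L(u)=2\phi(1)|u|$ and
$$\Gamma(0,0;s)=2\{\phi_{\varrho(s)}(1,1)-\phi_{\varrho(s)}(1,-1)\}>0.$$
In Example 3.3, $\Lambda(z,z)>0$ because $\phi_\varrho(y,y)>\phi(y)^2$.

In Example 3.2, $E(U\mid X,Y)$ has the sign of $\theta_0'X-Y$, so $\theta_0$ is the unique maximizer. Take $D_{\theta,\delta}=1\{|Y-\theta'X|\le\delta|X|\}$. Conditioning on $X$ gives (A.4), (A.5) and (A.7), with
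$$J=2\phi(0)E[XX'\phi(\theta_0'X)],\qquad L(u)=E[|u'X|\phi(\theta_0'X)].$$
Put $A_\theta=X\operatorname{sgn}((\theta_0-\theta)'X+\varepsilon)$. Conditioning on $(X,\varepsilon)$ gives
$$\Gamma(\theta,\vartheta;s)=E\big[A_\theta(0)A_\vartheta(s)'\phi_{\varrho(s)}(\theta'X(0),\vartheta'X(s))\big]-E[A_\theta\phi(\theta'X)]\,E[A_\vartheta\phi(\vartheta'X)]'.$$
This is continuous for $s\ne0$ by dominated convergence. The pair density bound and mixing supply $\bar\Gamma$.

Finally, for $u\neq0$, the number $u'\Sigma u$ is a positive multiple of
$$\int\arcsin(\varrho(s))\,E\big[u'X(0)\,u'X(s)\,\phi_{\varrho(s)}(\theta_0'X(0),\theta_0'X(s))\big]\,ds .$$
Replace $\phi_\varrho$ by $\phi_{t\varrho}$ with $t<1$. Expand it by Mehler's formula, and expand the arcsine in its power series. Every term is an integrable positive definite function, so its integral is nonnegative. The first term is $\varrho(s)E[H(0)H(s)]$, where $H=u'X\phi(\theta_0'X)$. Its integral is positive, because $EH^2>0$ and the spectral density of $Y$ is everywhere positive. Letting $t\uparrow1$ by dominated convergence shows that $\Sigma$ is positive definite. $\square$
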